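# Block BFGS methods with the optimal order of convergence for most block sizes

Claude

*Autonomous unpublished manuscript*

**Abstract:**

We consider methods which evaluate $p$ gradients simultaneously in every iteration, applied to uniformly convex functions of $N$ variables with a bounded and Lipschitz continuous Hessian matrix. Let $n=\lfloor N/p\rfloor$. The highest R-order per iteration that any such method, deterministic or randomized, can guarantee is shown to be $\sqrt3$ for $p\le N\le 2p-2$ and $(1+\sqrt5)/2$ for $N=2p-1$. If $n\ge2$ and $p$ divides neither $N+1$ nor $N+2$, it is the root $t>1$ of $t^{n+1}(t-1)=2t-1$. For the other block sizes with $n\ge2$, which include $p=1$ and $p=2$, only two-sided bounds are obtained. The optimal orders are attained by a globally convergent method based on the block BFGS formula and corrections for conjugacy. The matching lower bound on the error holds almost surely for a random objective function which does not depend on the method. For unsymmetric systems of equations, no method can guarantee more than the root $t>1$ of $t^n(t-1)=1$.

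**Keywords:**
Unconstrained minimization, block variable metric methods, the BFGS update, order of convergence, lower bounds, global convergence

## 1 Introduction

In this report we ask how fast a block variable metric (VM) method can converge for the problem

$$\min f(x):\ x\in\mathcal R^N .$$

**Assumption 1.1.** *Function $f:\mathcal R^N\to\mathcal R$ is twice differentiable, its Hessian matrix is Lipschitz continuous, and $\underline G I\preceq\nabla^2f(x)\preceq\overline G I$ for all $x$, where $0<\underline G\le\overline G$.*

We write $g=\nabla f$, denote the minimizer by $x^*$ and set $G=\nabla^2f(x^*)$. The constants in Assumption 1.1 need not be known.

A VM method with unit stepsizes has the form $x_+=x-Hg(x)$, where $H$ approximates $G^{-1}$. Given a matrix $S$ of directions and a matrix $Y$ of the corresponding gradient differences, the block BFGS update is

$$H_+=S(S^TY)^{-1}S^T+P^THP,\qquad P=I-Y(S^TY)^{-1}S^T. \tag{1.1}$$

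It satisfies all the secant conditions $H_+Y=S$, but for non-quadratic functions $H_+$ is usually unsymmetric. Schnabel [12] restores symmetry at the expense of the older secant conditions. Vlček and Lukšan [14] keep these conditions and give up symmetry. For quadratic functions they show that (1.1) is optimal, in a Frobenius norm, among corrected BFGS updates, and that after a unit step the new direction is conjugate to the earlier stored ones. This leaves two questions. What is the best convergence obtainable from blocks of secant pairs for general functions? And does it depend on symmetry?

We study these questions for methods which acquire a whole block of information in each iteration, without restricting the update formula or the storage.

**Definition 1.1.** In iteration $k=0,1,\dots$ a *$p$-method* chooses an estimate $x_k$, a nonempty affine subspace $A_k$ of dimension at most $p-1$, and at most $p$ evaluation points in $A_k$. At each of these points it receives $f$, $g$ and the products of $\nabla^2f$ with the vectors parallel to $A_k$. All choices are Borel functions of the earlier answers and of a random seed.

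The method *guarantees order $t$* if, for every $f$ satisfying Assumption 1.1, with probability one there is $c>0$ such that $|x_k-x^*|\le\exp(-ct^k)$ for all large $k$. We denote by $\omega(N,p)$ the supremum of the orders guaranteed by $p$-methods.

The definition covers $p$ simultaneous gradient evaluations, and also one gradient with $p-1$ Hessian-vector products. Either of these suffices for the block iterations proposed below.

Let $\tau_n$ ($n\ge0$), $\sigma_n$ ($n\ge1$) and $\rho_n$ ($n\ge2$) be the unique roots greater than one of

$$\tau^n(\tau-1)=1,\qquad \sigma^{n-1}(\sigma^2-1)=2,\qquad \rho^{n+1}(\rho-1)=2\rho-1, \tag{1.2}$$

and let $\rho_0=\tau_0=2$, $\rho_1=\sigma_1=\sqrt3$. Our main result, Theorem 6.1, gives in particular

$$\omega(N,p)=\rho_{\lfloor N/p\rfloor}\qquad\text{if } p \text{ divides neither } N+1 \text{ nor } N+2. \tag{1.3}$$

It also determines $\omega(N,p)$ for all $p>N/2$. In the other cases it gives bounds only. For unsymmetric systems of equations we show that no method guarantees more than $\tau_{\lfloor N/p\rfloor}$, which is strictly less than (1.3) whenever $p\le N$.

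The reason for the difference is a nonlinear counterpart of the conjugacy property in Theorem 3.2 of [14]. For a general system, the error after a quasi-Newton step can point in any direction. For a symmetric one, its largest part is conjugate to the recently examined directions, so it lies in a subspace known in advance. If exactly this subspace is examined next, the largest part of the error is removed using the most accurate information.

The order $\tau_N$ of the sequential secant method with points in general position is classical, see [10]. Byrd, Schnabel and Shultz [2], [3] update by blocks of $q$ finite differences, including differences along conjugate directions, and obtain $\lceil N/q\rceil$-step quadratic convergence. Superlinear convergence of block BFGS methods with Hessian-vector products is proved in [4], and rates of the form $\exp(-ck^2)$ for greedy and random updates in [8], [9]. Ritter [11] obtains order $\tau_{N-1}$ for exact line searches under an assumption on the iterates, without which his estimate can fail [16]. Kumada, Marumo and Takeda [7] obtain this order globally, with explicit constants, using exact generalized eigenpairs of the Hessian matrix. For comparison, our method with $p=2$ guarantees at least $\tau_{\lfloor N/2\rfloor}$ and needs no eigenpairs. Limits on the attainable order are given in [1] for scalar equations and in [15] for iterations with a prescribed type of information. These works do not determine $\omega(N,p)$.

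In Section 2 we analyze a simple cyclic block BFGS method. In Section 3 we modify it to make use of one more secant pair per iteration, and in Section 4 we establish global convergence. Lower bounds for arbitrary methods are proved in Section 5 and the results are combined in Section 6. All results are asymptotic and assume exact arithmetic.

We denote by $|\cdot|$ the Euclidean vector norm and by $\|\cdot\|$ the spectral matrix norm. The distance to the empty set is infinite. The letter $C$ and the symbol $O(\cdot)$ involve constants which can change from line to line. They depend only on $f$, $N$ and the block structure, and never on an iteration index.

## 2 The cyclic block BFGS method

### 2.1 Comparison sequences

For integers $0\le\ell\le n$ we set

$$t=t(n,\ell)=\begin{cases}\tau_n,&\ell=n,\\ \sigma_n,&\ell=n-1,\\ \rho_n,&\ell\le n-2,\end{cases}\qquad\quad \kappa=t-t^{-n}, \tag{2.1}$$

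so that $t(n,0)=\rho_n$ for all $n$. Further, let

$$h_k=4^{-k}2^{-t^k},\qquad e_k=2^{-k}h_k,\qquad b_k=8^{-k}2^{-\kappa t^k}. \tag{2.2}$$

Number $e_k$ will bound the error, and $b_k$ its part outside the subspace examined in iteration $k$.

**Lemma 2.1.** *Let $t,\kappa$ be given by (2.1). Then*

*(a) $\kappa=1$ for $\ell=n$, $\ \kappa t=1+t^{1-n}$ for $\ell=n-1$, and $\kappa t=\kappa+t^{1-n}$ for $\ell\le n-2$,*

*(b) $\kappa\ge1$, $t\le2$, $b_k\le e_k$ and for $k\ge n$*

$$b_kh_{k-n}+h_kh_{k-\ell}\le C2^{-k}e_{k+1},\qquad b_kh_{k-n+1}+h_kh_{k-\ell}\le C2^{-k}b_{k+1}, \tag{2.3}$$

*(c) $\tau_n<\sigma_n\le\rho_n<\tau_{n-1}$ for $n\ge1$.*

**Proof.** (a) The first two relations are rearrangements of (1.2). For $\ell\le n-2$ we have $\kappa(t-1)=t^{-n}\big(t^{n+1}(t-1)-(t-1)\big)=t^{1-n}$.

(b) In the three cases of (2.1), value $t^n(t-1)$ equals $1$, $2t/(t+1)$ and $2-1/t$, respectively. For $t>1$ we have

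$$1<2t/(t+1)<2-1/t<t, \tag{2.4}$$

thus $t^n(t-1)\ge1$, i.e. $\kappa\ge1$ and $b_k\le e_k$. Next we show that

$$\kappa t\le\kappa+t^{1-n},\qquad \kappa t\le1+t^{-\ell}. \tag{2.5}$$

For $\ell\ge n-1$ this follows from (a). For $\ell\le n-2$ the first relation is (a). Moreover, (2.4) gives $t-1<t^{1-n}$, therefore

$$\kappa t=1+(t+1)(t-1)-t^{1-n}<1+t^{2-n}\le1+t^{-\ell}.$$

In particular $t\le2$. Using (2.5) and $\kappa+t^{-n}=t$, we get

$$b_kh_{k-n}=4^n32^{-k}2^{-t^{k+1}},\qquad b_kh_{k-n+1}+h_kh_{k-\ell}\le2\cdot4^n16^{-k}2^{-\kappa t^{k+1}},$$

which yields (2.3).

(c) For $n=1$ the values are explicit. For $n\ge2$ we use (2.4) and the fact that $t^{n-1}(t-1)$, $t^n(t-1)$ and $t^{n+1}(t-1)/(2t-1)$ increase for $t>1$. □

### 2.2 The update in product form

Let $H=ZZ^T$, where $Z=[Z_{[0]},\dots,Z_{[n]}]\in\mathcal R^{N\times N}$ is nonsingular. We choose $S=Z_{[n]}$ in (1.1). Since $P^TS=0$, the symmetric part of $H_+$ is $Z_+Z_+^T$, where

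$$Z_+=[\,ST,\ P^TZ_{[0]},\dots,P^TZ_{[n-1]}\,],\qquad TT^T=\tfrac12\big((S^TY)^{-1}+(S^TY)^{-T}\big), \tag{2.6}$$

with $T$ square. Thus the last block is normalized and moved to the front, and the other blocks are corrected for conjugacy to it. Factored updates with randomly chosen directions are used in [5] and [8]. Here the cyclic order is essential.

We denote $\Delta=Z^TGZ-I$, its block columns by $\Delta_{[i]}$ and its blocks by $\Delta_{[j,i]}$, and similarly for $Z_+$.

**Lemma 2.2.** *Let $\|\Delta\|\le1/2$ and $\|Y-GS\|\le\varepsilon$, where $\varepsilon$ is below a positive threshold depending only on $G$. Then $Z_+$ is well defined and nonsingular, and*

*(a) $\|(\Delta_+)_{[0]}\|\le C\varepsilon$ and $\|(\Delta_+)_{[i+1]}\|\le C(\|\Delta_{[i]}\|+\varepsilon)$, $i=0,\dots,n-1$,*

*(b) the last $n$ blocks of $Z_+^{-1}u$ equal the first $n$ blocks of $Z^{-1}u$ for every $u\in\mathcal R^N$.*

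**Proof.** Matrix $D=S^TGS$ has eigenvalues in $[1/2,3/2]$, and $\|Z\|\le C$. We have $S^TY=D+O(\varepsilon)$, thus a nonsingular $T$ exists and $TT^T=D^{-1}+O(\varepsilon)$. Since $T^TDT$ has the same eigenvalues as $D^{1/2}TT^TD^{1/2}$, we get $T^TDT=I+O(\varepsilon)$.

Further, $P^T=I-SD^{-1}S^TG+O(\varepsilon)$. This gives $S^TGP^T=O(\varepsilon)$ and, for $i,j<n$,

$$(\Delta_+)_{[j+1,i+1]}=\Delta_{[j,i]}-\Delta_{[j,n]}D^{-1}\Delta_{[n,i]}+O(\varepsilon),$$

which proves (a). The columns of $P^TZ_{[i]}-Z_{[i]}$ lie in the range of $S$, which is also the range of $ST$. This proves nonsingularity and (b). □

**Algorithm 2.1**

*Data:* A number $n\ge1$, a point $x_0$, a difference parameter $\delta_0>0$ and a nonsingular matrix $Z_{-1}$, split into $n+1$ nonempty blocks of at most $p-1$ columns.

*Step 0: Initiation.* Set $k:=0$.

*Step 1: Evaluation.* Let $S$ be the last block of $Z_{k-1}$. Compute $g_k=g(x_k)$ and the matrix $Y$ with columns $(g(x_k+\delta_ks)-g_k)/\delta_k$, or alternatively $\nabla^2f(x_k)s$, where $s$ runs through the columns of $S$. Stop if $g_k=0$.

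*Step 2: Update.* Obtain $Z_k$ from $Z_{k-1}$ by (2.6).

*Step 3: New point.* Set $x_{k+1}=x_k-Z_kZ_k^Tg_k$, $\delta_{k+1}=|g_k|^2$, $k:=k+1$ and go to Step 1.

One iteration needs at most $p$ simultaneous gradient evaluations and $O(N^2p)$ arithmetic operations.

**Theorem 2.1.** *Let $f$ satisfy Assumption 1.1. If $|x_0-x^*|$, $\|Z_{-1}^TGZ_{-1}-I\|$ and $\delta_0$ are sufficiently small, then Algorithm 2.1 is well defined and its iterates satisfy $|x_k-x^*|\le2^{-\rho_n^k}$.*

**Proof.** We use (2.2) with $\ell=0$ and renumber the iterations to start from a large index $m$. Let $u_k=x_k-x^*$, $\Delta_k=Z_k^TGZ_k-I$, and let $\tilde c_k$ consist of the first $n$ blocks of $Z_{k-1}^{-1}u_k$. We prove by induction that

$$|u_k|\le e_k,\qquad|\tilde c_k|\le b_k,\qquad\|\Delta_{k-1}\|\le1/2 . \tag{2.7}$$

By the smallness assumption we can suppose that (2.7) holds for $k=m$, that $\|\Delta_{m-1}\|\le h_m$ and that $\delta_m\le h_m$.

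Let (2.7) hold up to index $k$. For $m<i\le k$ we have $\delta_i\le Ce_{i-1}^2\le Ch_i$ by $t\le2$. Thus $\|Y-GS\|\le Ch_i$ in each iteration $i\le k$. We apply Lemma 2.2 (a) backwards until we reach either block $0$ or the initial matrix. This takes at most $n+1$ steps, therefore

$$\|(\Delta_k)_{[i]}\|\le Ch_{k-i},\qquad i=0,\dots,n. \tag{2.8}$$

In particular $\|\Delta_k\|\le Ch_{k-n}\le1/2$ for $m$ large.

By Lemma 2.2 (b), vector $Z_k^{-1}u_k$ consists of a block $a$, $|a|\le Ce_k$, followed by $\tilde c_k$. Since $g_k=Gu_k+O(e_k^2)$, Step 3 and (2.8) with $i=0$ give

$$Z_k^{-1}u_{k+1}=-\Delta_k\begin{bmatrix}a\\ \tilde c_k\end{bmatrix}+O(e_k^2)=-\Delta_k\begin{bmatrix}0\\ \tilde c_k\end{bmatrix}+O(h_k^2).$$

Matrix $\Delta_k$ is symmetric, so (2.8) also bounds its block rows. The first $n$ of them have norm at most $Ch_{k-n+1}$. Consequently

$$|u_{k+1}|\le C(b_kh_{k-n}+h_k^2),\qquad|\tilde c_{k+1}|\le C(b_kh_{k-n+1}+h_k^2).$$

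For $m$ large, (2.3) yields (2.7) with $k+1$ replacing $k$. In the original numbering we obtain $|x_k-x^*|\le e_{k+m}\le2^{-\rho_n^k}$. □

Theorem 5.1 will show that this order is the best possible whenever $np\le N\le(n+1)(p-1)$.

## 3 The block method with displaced base points

From now on we set

$$n=\lfloor N/p\rfloor,\qquad \ell=\max\{0,\ N-(n+1)(p-1)\}. \tag{3.1}$$

Then $0\le\ell\le n$ by $N\le(n+1)p-1$. In this section and the next we use (2.1)–(2.2) with these values.

If $\ell>0$, then $n+1$ blocks of $p-1$ columns do not cover the space. However, each iteration provides one more secant pair, formed by two successive base points. We control its direction by displacing the base point; auxiliary points serve a similar purpose in stabilized secant methods, see e.g. [6]. The $\ell$ missing directions are thus renewed in a separate, shorter cycle.

We use (1.1) with a square block, for which $P=0$, and symmetrize $S^TY$ in favour of the more accurate pairs, following the idea of [12].

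**Lemma 3.1.** *Let $Z=[s_1,\dots,s_N]$, $\|Z^TGZ-I\|\le1/2$ and $|y_i-Gs_i|\le\varepsilon_i$, where $\varepsilon_1\ge\dots\ge\varepsilon_N$. Define*

$$M_{ij}=M_{ji}=s_i^Ty_j\quad(i\le j),\qquad B=Z^{-T}MZ^{-1}. \tag{3.2}$$

*Then $|(B-G)s_j|\le C\varepsilon_j$ for all $j$, and $\|B-G\|\le C\varepsilon_1$.*

**Proof.** Both $\|Z\|$ and $\|Z^{-1}\|$ are at most $C$. For $i\le j$ we have $s_i^T(B-G)s_j=s_i^T(y_j-Gs_j)$. By symmetry, $|s_i^T(B-G)s_j|\le C\min(\varepsilon_i,\varepsilon_j)$ for all $i,j$. Thus $|Z^T(B-G)s_j|\le C\varepsilon_j$, which gives both assertions. □

In iteration $k$ we store

$$Z_k=[\,S_k,S_{k-1},\dots,S_{k-n},\ w_{k-1},\dots,w_{k-\ell}\,]\in\mathcal R^{N\times N}, \tag{3.3}$$

where each block $S_j$ has at most $p-1$ columns (possibly none) and $w_j$ are vectors. We call the subscript $j$ the *date* of a column. Every column $s$ has an associated vector $y\approx Gs$. Matrix $B_k$ is defined by (3.2), after ordering the columns by nondecreasing date. For $\ell=0$ all terms and instructions concerning vectors $w_j$ are omitted, so that $\bar x_k=x_k$ below.

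**Algorithm 3.1**

*Data:* A starting index $m>n$ and a point $x_m$.

*Step 0: Initiation.* Let $B_m$ be the symmetric part of the forward difference approximation of $\nabla^2f(x_m)$ with increment $h_m$. Choose $Z_m$ with $Z_m^TB_mZ_m=I$, split it as in (3.3), and associate $B_ms$ with each column $s$. Set $\bar x_m=x_m+h_mw_{m-\ell}$, $\bar g_m=g(\bar x_m)$ and $k:=m$.

*Step 1: New point.* Set $x_{k+1}=\bar x_k-B_k^{-1}\bar g_k$.

*Step 2: Conjugate block.* Let $R_k$ be $Z_k$ without the block $S_{k-n}$. Choose $S_{k+1}$ with as many columns as $S_{k-n}$ such that $R_k^TB_kS_{k+1}=0$ and $S_{k+1}^TB_kS_{k+1}=I$.

*Step 3: Displacement.* Determine $\bar x_{k+1}$ and $w_k$ from

$$\bar x_{k+1}=x_{k+1}+h_{k+1}w_{k+1-\ell},\qquad h_kw_k=\bar x_k-\bar x_{k+1}. \tag{3.4}$$

For $\ell=1$ this means $w_k=(\bar x_k-x_{k+1})/(h_k+h_{k+1})$.

*Step 4: Evaluation.* Compute $\bar g_{k+1}=g(\bar x_{k+1})$. With each column $s$ of $S_{k+1}$ associate $(g(\bar x_{k+1}+h_{k+1}s)-\bar g_{k+1})/h_{k+1}$, or alternatively $\nabla^2f(\bar x_{k+1})s$. With $w_k$ associate $(\bar g_k-\bar g_{k+1})/h_k$.

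*Step 5: Update.* Form $Z_{k+1}$ and $B_{k+1}$, set $k:=k+1$ and go to Step 1.

Steps 1–5 form one iteration of a $p$-method, and Step 0 takes finitely many iterations.

**Theorem 3.1.** *Let $f$ satisfy Assumption 1.1, let $m$ be sufficiently large and $|x_m-x^*|\le b_m$. Then Algorithm 3.1 is well defined, all matrices $B_k$ are positive definite and $|\bar x_k-x^*|\le Ch_k$, $k\ge m$.*

**Proof.** Let $u_k=x_k-x^*$, $\bar u_k=\bar x_k-x^*$ and $E_k=B_k-G$. We prove by induction that

$$|u_k|\le e_k,\qquad \operatorname{dist}(u_k,\operatorname{range}S_k)\le b_k,\qquad\|Z_k^TGZ_k-I\|\le1/2. \tag{3.5}$$

This is true for $k=m$, since $\|E_m\|\le Ch_m$. Suppose that it is true up to index $k$.

(i) For $m\le i\le k$ we have $|\bar u_i|\le Ch_i$. Every pair of date $j$ created in Step 4 therefore comes from points within distance $Ch_j$ of $x^*$, and satisfies $|y-Gs|\le Ch_j$. The initial pairs satisfy this too, since their dates are at most $m$. By Lemma 3.1 and $\ell\le n$,

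$$|E_is|\le Ch_j\ \text{ for each column $s$ of $Z_i$ of date } j,\qquad\|E_i\|\le Ch_{i-n},\qquad m\le i\le k. \tag{3.6}$$

For $m$ large, $B_k$ is positive definite, $\|B_k^{-1}\|\le C$ and $Z_k^TB_kZ_k\succeq I/4$. Thus Steps 1 and 2 are well defined.

(ii) We write $u_k=u'+u''$, where $u'\in\operatorname{range}S_k$, $|u'|\le e_k$ and $|u''|\le b_k$. Then $\bar u_k=u'+u''+h_kw_{k-\ell}$. From $\bar g_k=G\bar u_k+O(h_k^2)$ and (3.6) we obtain

$$B_ku_{k+1}=E_k\bar u_k+O(h_k^2)=E_ku''+O(h_kh_{k-\ell}). \tag{3.7}$$

Hence $|u_{k+1}|\le C(b_kh_{k-n}+h_kh_{k-\ell})$.

Let $s$ be a column of $R_k$. Then $|E_ks|\le C(h_{k-n+1}+h_{k-\ell})$. The symmetry of $E_k$, (3.7) and $b_k\le h_k$ give

$$|s^TB_ku_{k+1}|\le|E_ks|\,|u''|+Ch_kh_{k-\ell}\le C(b_kh_{k-n+1}+h_kh_{k-\ell}).$$

By Step 2, vector $u_{k+1}-R_k(R_k^TB_kR_k)^{-1}R_k^TB_ku_{k+1}$ lies in the range of $S_{k+1}$. The last bound therefore also holds for the distance of $u_{k+1}$ from this range. (If $R_k$ is empty, the distance is zero.) For $m$ large, (2.3) gives the first two relations of (3.5) for index $k+1$.

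(iii) Let $\ell\ge1$. From (3.4) we get

$$h_i(w_i-w_{i-\ell})=u_i-u_{i+1}-h_{i+1}w_{i+1-\ell},\qquad m\le i\le k.$$

Here $|w_{i+1-\ell}|\le C$. For $\ell\ge2$ this vector is a column of $Z_i$, and for $\ell=1$ we use the explicit formula in Step 3. Since $h_{i+1}\le2^{-i}h_i$ for large $i$, we have $|w_i-w_{i-\ell}|\le C2^{-i}$. By summation, each $w_i$, $i\le k$, is within $C2^{-m}$ of the initial vector whose index is congruent to $i$ modulo $\ell$.

Now we examine $Z_{k+1}$, for any $\ell\ge0$. A block $S_j$ of this matrix with $j>m$ is $B_{j-1}$-orthonormal. It is also $B_{j-1}$-orthogonal to the older blocks of $Z_{k+1}$ and to the vectors $w_i$ in $Z_{j-1}$, because all of these belong to $R_{j-1}$. The initial blocks and the initial vectors $w_i$ are together $B_m$-orthonormal. Using (3.6) and the bound on the changes of vectors $w_i$, we conclude that

$$\|Z_{k+1}^TGZ_{k+1}-I\|\le C(2^{-m}+h_{m-n}).$$

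This is at most $1/2$ for $m$ large, which completes the induction. □

## 4 Global convergence

The threshold for $m$ in Theorem 3.1 depends on $f$. The following restart scheme finds a suitable value. We do not try to make its initial phase efficient.

**Algorithm 4.1**

*Step 0: Initiation.* Choose any $\hat x\in\mathcal R^N$ and set $m:=n+1$.

*Step 1: Descent.* Improve $\hat x$ by the steepest descent method with the Wolfe line search until $|g(\hat x)|\le b_m/m$. Every trial point counts as one iteration.

*Step 2: Block iterations.* Run Algorithm 3.1 with starting index $m$ and $x_m=\hat x$, announcing the points $\bar x_k$ as estimates. If $Z_k$ is singular, or $B_k$ is not positive definite, or $|\bar g_k|>2^{-t^k}$, interrupt the run, set $m:=m+1$ and go to Step 1.

**Theorem 4.1.** *Algorithm 4.1 is a deterministic $p$-method which, from any starting point, guarantees order $t(n,\ell)$, where $n,\ell$ are given by (3.1).*

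**Proof.** Let $f$ satisfy Assumption 1.1. Step 1 is always finite, since the steepest descent method converges. For large $m$ it yields $|\hat x-x^*|\le b_m/(m\underline G)\le b_m$. Theorem 3.1 then applies and gives $|\bar g_k|\le C4^{-k}2^{-t^k}\le2^{-t^k}$ for all $k\ge m$.

Thus, after finitely many iterations, a run begins which is never interrupted. The test in Step 2 shows that $|\bar x_k-x^*|\le2^{-t^k}/\underline G$ in this run. Index $k$ differs from the total iteration count by a constant, which affects only the number $c$ in Definition 1.1. □

## 5 Lower bounds for arbitrary methods

We use perturbations of $f$ which move the minimizer but are invisible to the method. This general principle is classical, see [1], [15]. We place independent random perturbations at all scales and all locations, so that the objective function does not depend on the method. Constants in this section depend only on $N$ and $p$.

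### 5.1 A random objective function

Let $t$ be $\rho_n$ or $\tau_n$, as specified in the theorems below. Let $\kappa=t-t^{-n}$ and

$$r_j=8^j2^{-t^j},\qquad d_j=8^j2^{-\kappa t^j}\le r_j. \tag{5.1}$$

We fix $j_0\ge1$ such that $r_j$ is decreasing and at most one for $j\ge j_0$.

Let $\Gamma_j$ be a maximal $r_j/8$-separated subset of the closed unit ball. Every point of this ball is within $r_j/8$ of $\Gamma_j$. By comparison of volumes, $\Gamma_j$ has at most $(17/r_j)^N$ points, and any ball of radius $r_j$ contains at most $17^N$ of them.

We fix a smooth function $\chi$ with $\chi(u)=1$ for $|u|\le1/2$ and $\chi(u)=0$ for $|u|\ge1$. Let $q_{j,c}$ be polynomials of degree at most two, all of whose coefficients are independent standard normal variables. We define

$$f(x)=\frac12|x|^2+\sum_{j\ge j_0}f_j(x),\qquad f_j(x)=\gamma\,4^{-j}r_j^3\sum_{c\in\Gamma_j}(\chi\, q_{j,c})\Big(\frac{x-c}{r_j}\Big). \tag{5.2}$$

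Let $\Omega$ be the event that, for every $j$ and $c$, all coefficients of $q_{j,c}$ have absolute value at most $\Lambda2^j$. Since $1/r_j\le2^{2^j}$, the complement of $\Omega$ has probability at most $C\sum_j2^{N2^j}\exp(-\Lambda^24^j/2)$. We fix $\Lambda$ such that $\Pr(\Omega)\ge1/2$.

When the coefficients of $f_j$ obey these bounds, its derivatives of order $i\le3$ are bounded by $C\gamma2^{-j}r_j^{3-i}$. We can therefore fix $\gamma>0$ so small that

$$|\nabla f_j|\le2^{-j}r_j/16,\qquad\|\nabla^2f_j\|\le2^{-j}/8. \tag{5.3}$$

On $\Omega$, function $f$ then has bounded continuous third derivatives and $\|\nabla^2f-I\|\le1/8$. Thus it satisfies Assumption 1.1, and its minimizer lies in the unit ball. The same holds if one term $f_j$ is omitted.

We need a standard property of adaptive linear observations, cf. [13].

**Lemma 5.1.** *Let $\theta$ be a standard normal vector. Suppose that values $l_1^T\theta,\dots,l_\mu^T\theta$ are observed, where each $l_i$ is a Borel function of the preceding values. On an event determined by the observations, let $a$ be a unit vector which is determined by them and orthogonal to all $l_i$. Then, on this event, $a^T\theta$ is standard normal conditionally on the observations and on $\theta-aa^T\theta$.*

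**Proof.** Given the first $i$ values, the component of $\theta$ in the span of $l_1,\dots,l_i$ is known, and the remaining component is standard normal in the orthogonal complement. This follows by induction: vector $l_{i+1}$ is fixed by the conditioning, and the next value reveals at most one further orthonormal coordinate. For $i=\mu$, vector $a$ is a fixed unit vector in the complement, which gives the assertion. □

We call a vector *normal* to an affine subspace $L$ if it is orthogonal to all differences of points of $L$.

**Lemma 5.2.** *Consider one iteration of a deterministic $p$-method, and let $j\ge j_0$, $0<d\le r_j$, $\delta>0$. Let an affine subspace $L$ (possibly empty), a unit vector $\nu$ normal to $L$ and a number $\beta$ be Borel functions of the answers received before this iteration. Let $\mathcal E$ be the event that $\Omega$ occurs and*

*(a) for every earlier iteration $i$, either $A_i\subset L$, or all its evaluation points have distance at least $2r_j$ from $x^*$,*

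*(b) $\operatorname{dist}(x^*,L)\ge d$,*

*(c) $|\nu^Tx^*-\beta|\le\delta$.*

*Then $\Pr(\mathcal E)\le C\,4^j\delta/(r_jd)$.*

**Proof.** We condition on the coefficients of all terms except $f_j$. We can assume that they obey the bounds defining $\Omega$. Let $x^0$ be the minimizer of $f-f_j$, and let $c\in\Gamma_j$ be a point nearest to $x^0$. On $\Omega$ we have $|x^*-x^0|\le r_j/8$ by (5.3), thus

$$|x^*-c|\le r_j/4. \tag{5.4}$$

Next we condition on all polynomials $q_{j,c'}$, $c'\ne c$. Only the coefficient vector $\theta$ of $q_{j,c}$ remains random, and the answers are adaptively chosen affine functions of $\theta$.

By (a) and (5.4), event $\mathcal E$ implies that every earlier iteration either has $A_i\subset L$, or has no evaluation point in the ball $|x-c|<r_j$. This property is determined by the answers, and we restrict ourselves to answers which have it.

(i) We first choose a polynomial $Q$. If $\operatorname{dist}(c,L)\ge r_j$, let $Q(x)=r_j\nu^T(x-c)$.

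Otherwise, let $\nu_1=\nu,\nu_2,\dots$ be an orthonormal basis of the vectors normal to $L$, and let $\lambda_i(x)=\nu_i^T(x-x_L)$, where $x_L\in L$. Then $\sum_i\lambda_i(x)^2=\operatorname{dist}(x,L)^2$, so $|\lambda_i(c)|<r_j$. We split $\mathcal E$ into at most $N$ events, according to the first index $i$ for which $|\lambda_i(x^*)|$ is largest. We estimate each of them separately, using $Q=\lambda_1\lambda_i$ for the $i$-th one. Note that $\nabla Q=\lambda_i\nu+\lambda_1\nu_i$.

In all cases $Q$ is determined by the answers, and on the event under consideration

$$|\nu^T\nabla Q(x^*)|\ge d/\sqrt N,\qquad|\nabla Q(x^*)|\le\sqrt2\,|\nu^T\nabla Q(x^*)|. \tag{5.5}$$

(ii) Polynomial $u\mapsto Q(c+r_ju)/r_j^2$ has a nonzero coefficient vector of norm at most $C$. Let $a$ be this vector after normalization, and let $\xi=a^T\theta$. Increasing $\xi$ by one adds to $f$ the function

$$\psi(x)=\alpha\,\chi\Big(\frac{x-c}{r_j}\Big)Q(x),\qquad\text{where }\ \alpha\ge4^{-j}r_j/C.$$

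Both $\psi$ and $\nabla\psi$ vanish on $L$. Hence $\nabla^2\psi(x)v=0$ for $x\in L$ and $v$ parallel to $L$. Moreover, $\psi$ vanishes with all derivatives for $|x-c|\ge r_j$. Thus none of the earlier answers depends on $\xi$. By Lemma 5.1, $\xi$ is standard normal conditionally on these answers and on $\theta-\xi a$. This conditioning fixes $L$, $\nu$ and $\beta$.

(iii) Let $\xi,\xi'$ be two values for which the event occurs, with minimizers $x,x'$. The gradient at $x$ of the function corresponding to $\xi'$ is $(\xi'-\xi)\nabla\psi(x)$, and $\nabla\psi(x)=\alpha\nabla Q(x)$ by (5.4). Therefore

$$x'-x=-\alpha(\xi'-\xi)\,\bar G^{-1}\nabla Q(x),$$

where $\bar G$ is the mean Hessian matrix of this function on the segment from $x$ to $x'$. We have $\|\bar G^{-1}-I\|\le1/7$. Using (c) and (5.5), we obtain

$$2\delta\ge|\nu^T(x'-x)|\ge\alpha|\xi'-\xi|\Big(1-\frac{\sqrt2}7\Big)\frac d{\sqrt N}.$$

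The admissible values of $\xi$ thus lie in an interval of length $C4^j\delta/(r_jd)$. Since the standard normal density is less than one, the assertion follows by summing over the at most $N$ events and removing the conditioning. □

### 5.2 Bounds on the order

**Theorem 5.1.** *Let $t=\tau_1$ if $N=2p-1$, and $t=\rho_n$ otherwise. Let $f$ be given by (5.2), conditioned on $\Omega$. Then, for every $p$-method, with probability one there is $c<\infty$ such that*

$$|x_k-x^*|\ge\exp(-c\,t^k)\qquad\text{for all }k\ge0. \tag{5.6}$$

**Proof.** By conditioning on the seed we can assume that the method is deterministic. We fix $m>j_0+n$ and renumber the iterations to start from $m$.

Let $X_k$ consist of $x_k$ and the evaluation points of iteration $k$. Let $L_k$ be the affine hull of $A_{k-n+1},\dots,A_k$. Sets $X_i,A_i$ with $i<m$ are taken to be empty, and $L_k=\emptyset$ for $n=0$. A nonempty $L_k$ has dimension at most $np-1\le N-1$, so it has a unit normal vector. We consider the events

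$$\mathcal G_k:\qquad\operatorname{dist}(x^*,X_k)\ge2r_k\quad\text{and}\quad\operatorname{dist}(x^*,L_k)\ge d_k,$$

which hold trivially for $k<m$. For $k\ge m-1$ we bound the probability that $\Omega$ and all $\mathcal G_i$, $i\le k$, occur while $\mathcal G_{k+1}$ fails.

(i) For each $x\in X_{k+1}$ we use Lemma 5.2 with

$$L=L_k,\quad j=k-n,\quad d=d_k,\quad\beta=\nu^Tx,\quad\delta=2r_{k+1},$$

where $\nu$ is normal to $L_k$. Its condition (a) holds, because iterations $i>k-n$ have $A_i\subset L_k$, and for $i\le k-n$ we have $r_i\ge r_j$. The first inequality of $\mathcal G_{k+1}$ therefore contributes a probability of at most

$$C\,\frac{4^kr_{k+1}}{r_{k-n}d_k}\le C2^{-k}, \tag{5.7}$$

by (5.1) and $t=\kappa+t^{-n}$.

(ii) For $n=0$ the second inequality is trivial. For $n\ge1$ we take a unit vector $\nu$ normal to $L_{k+1}$, and let $\beta$ be the value of $\nu^Tx$ on $L_{k+1}$. Then $\operatorname{dist}(x^*,L_{k+1})\ge|\nu^Tx^*-\beta|$. We use Lemma 5.2 with $\delta=d_{k+1}$ and distinguish three cases.

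If $n\ge2$, let $L$ be the affine hull of $A_{k-n+2},\dots,A_k$, let $j=k-n+1$ and $d=d_k$. Since $L\subset L_k\cap L_{k+1}$, vector $\nu$ is normal to $L$ and $\operatorname{dist}(x^*,L)\ge d_k$. Condition (a) holds as before. The probability is at most $C4^kd_{k+1}/(r_{k-n+1}d_k)\le C2^{-k}$, because $\kappa t=\kappa+t^{1-n}$ by Lemma 2.1 (a).

If $n=1$ and $N\ne2p-1$, let $L=\emptyset$, $j=k$ and $d=r_k$. The probability is at most $C4^kd_{k+1}/r_k^2\le C2^{-k}$, because $\kappa t=2$.

If $N=2p-1$, then $n=1$ and $L_k=A_k$. The vectors parallel to $A_k$ or to $A_{k+1}$ span a space of dimension at most $2p-2<N$, so $\nu$ can be chosen normal to both subspaces. We take $L,j,d$ as in (i). Since $\kappa=1$, we have $d_{k+1}=r_{k+1}$ and the bound (5.7) applies.

(iii) Summing over $k$ and using $\Pr(\Omega)\ge1/2$, we see that all events $\mathcal G_k$ occur with conditional probability at least $1-C2^{-m}$. In the original numbering they give $|x_k-x^*|\ge r_{k+m}\ge2^{-t^mt^k}$ for all $k\ge0$. The distribution of $f$ does not depend on $m$, so we can let $m\to\infty$. □

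The requirement that $\nu$ be normal to $L$ is the only restriction that symmetry places on this proof. For a system $g(x)=0$ it disappears. Here a $p$-method receives the values of $g$ and the products of the Jacobian matrix $g'$ with the vectors parallel to $A_k$.

**Theorem 5.2.** *There is a probability distribution on maps $g:\mathcal R^N\to\mathcal R^N$ with Lipschitz continuous Jacobian matrix and $\|g'-I\|\le1/8$ such that, for every $p$-method, (5.6) holds with probability one for $t=\tau_n$, where $x^*$ is the unique zero of $g$.*

**Proof.** We use (5.1) with $t=\tau_n$, $\kappa=1$, and set

$$g(x)=x+\gamma\sum_{j\ge j_0}4^{-j}r_j^2\sum_{c\in\Gamma_j}(\chi\,q_{j,c})\Big(\frac{x-c}{r_j}\Big),$$

where $q_{j,c}:\mathcal R^N\to\mathcal R^N$ are affine maps with independent standard normal coefficients. Event $\Omega$ and the estimates (5.3)–(5.4) carry over, with $g$ in place of $\nabla f$.

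Lemma 5.2 now holds for every unit vector $\nu$. In its proof we take any orthonormal basis of the vectors normal to $L$, and replace the two choices of $Q$ by the vector fields $r_j\nu$ and $\lambda_i\nu$. We let $a$ be the normalized coefficient vector of $Q(c+r_ju)/r_j$. The resulting perturbation $\alpha\chi Q$ of $g$ has $\alpha\ge4^{-j}r_j/C$ and vanishes on $L$, so it changes no earlier answer. At $x^*$ it is a multiple of $\nu$ of length at least $\alpha d/\sqrt N$. Part (iii) of that proof then applies with the mean Jacobian matrix in place of $\bar G$.

We now repeat the proof of Theorem 5.1. In its part (ii) we take $\nu$ normal to $L_{k+1}$, and $L=L_k$, $j=k-n$, $d=d_k$. Since $d_{k+1}=r_{k+1}$, the bound (5.7) applies to both inequalities of $\mathcal G_{k+1}$. □

## 6 The optimal order

**Theorem 6.1.** *Let $N,p\ge1$ and $n=\lfloor N/p\rfloor$. Then*

*(a) $\omega(N,p)=2$ if $N<p$,*

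*(b) $\omega(N,p)=\sqrt3$ if $p\le N\le2p-2$,*

*(c) $\omega(N,p)=(1+\sqrt5)/2$ if $N=2p-1$,*

*(d) $\omega(N,p)=\rho_n$ if $n\ge2$ and $p$ divides neither $N+1$ nor $N+2$.*

*In these cases the optimal order is attained by Algorithm 4.1. In the remaining cases $\tau_n\le\omega(N,p)\le\rho_n$, and also $\omega(N,p)\ge\sigma_n$ if $p$ does not divide $N+1$.*

**Proof.** A method which guaranteed an order greater than the number $t$ of Theorem 5.1 would violate (5.6) with probability one for every $f$ in the distribution. By Fubini's theorem this contradicts Theorem 5.1, which gives all the upper bounds.

For the lower bounds we use Theorem 4.1. Let $N=np+r$, $0\le r\le p-1$. Then (3.1) becomes $\ell=\max\{0,\ n-(p-1-r)\}$. If $n=0$ or $r=p-1$, we have $\ell=n$ and obtain order $\tau_n$. If $n=1$ and $r\le p-2$, or if $n\ge2$ and $r=p-2$, we have $\ell=n-1$ and obtain order $\sigma_n$. If $n\ge2$ and $r\le p-3$, which is case (d), we have $\ell\le n-2$ and obtain order $\rho_n$. □

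Table 1 contains the first few values.

| $n=\lfloor N/p\rfloor$ | 1 | 2 | 3 | 4 | 5 |
|---|---|---|---|---|---|
| $\tau_n$ (bound for unsymmetric systems) | 1.618 | 1.466 | 1.380 | 1.325 | 1.285 |
| $\sigma_n$ | 1.732 | 1.521 | 1.414 | 1.348 | 1.302 |
| $\rho_n$ (optimal order in cases (b), (d)) | 1.732 | 1.559 | 1.438 | 1.365 | 1.315 |

Table 1: Orders of convergence per iteration.

The gain from symmetry can be expressed in terms of dimension. For $n\ge2$ we have $\rho_n^{\,\mu}(\rho_n-1)=1$ with

$$\mu=n-\frac{\log(2-1/\rho_n)}{\log\rho_n},$$

and the fraction tends to one as $n\to\infty$. Thus, in case (d) with $n$ large, a minimization problem admits almost the order which bounds unsymmetric systems with $p$ fewer unknowns.

## 7 Conclusions

For uniformly convex functions with a bounded and Lipschitz continuous Hessian matrix, we have determined the highest order of convergence obtainable from $p$ simultaneous gradient evaluations per iteration, provided that $p>N/2$ or that $p$ divides neither $N+1$ nor $N+2$. In these cases the order is attained by a deterministic, globally convergent block method. Randomization, function values and exact Hessian-vector products within the block do not increase it. If $np\le N\le(n+1)(p-1)$ for some $n\ge1$, the symmetrized block BFGS update, applied cyclically to the blocks of its own factor, already attains it locally.

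Symmetry is needed for these rates. Whenever $p\le N$ and $p$ does not divide $N+1$, our method guarantees a higher order than any method can guarantee for unsymmetric systems.

The exact order is not determined here for the divisors $p\le N/2$ of $N+1$ or $N+2$. The methods store full matrices, the constants in the estimates depend on the dimension, and their behaviour in finite precision has not been studied.
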